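# Prior group bridge with incorrect prior information in high dimensions

Claude

*Autonomous unpublished manuscript*

Prior group bridge selects groups and variables in a generalized linear model while retaining the groups that earlier studies declared important. Its asymptotic theory, due to Li, Mei and Jiang, assumes that the number of predictors is fixed and that every declared group is relevant. We remove both assumptions for sub-Gaussian designs. The number of predictors, and the size of a wrongly declared group, may grow exponentially in a power of the sample size $n$. We prove that every global minimizer still discards the irrelevant undeclared groups and is $\sqrt n$-consistent on the relevant ones. We then give a necessary and sufficient condition for the limiting distribution to be the one obtained under correct information. With the usual weights and a ridge tuning parameter of order $\sqrt n$, wrong groups much larger than $n^{1/3}$ leave the limit unchanged even when they are correlated with the relevant predictors. Smaller ones change it unless that correlation vanishes. Finally, we show that a light additional penalty removes the wrong groups altogether.

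Keywords and phrases: Exclusive lasso, Gaussian coupling, Group ridge, Oracle property, Selection consistency.

## 1. INTRODUCTION

Predictors often come in groups, such as the levels of a factor or the markers in a gene, and one wants to know which groups matter and which of their members carry the signal. Group lasso [23] addresses the first question, and group bridge [13] addresses both. Huang et al. [13] proved group selection consistency of group bridge with fewer predictors than observations, together with a limit law of the type found by Knight and Fu [16]. Kim et al. [15] recently adapted this theory to a composite likelihood. The review [12] pointed out the absence of results for group bridge when the groups greatly outnumber the observations.

The related high-dimensional results are of two kinds. The first concerns global minimizers of concavely penalized least squares [24], including recovery bounds for mixed-norm penalties [11]. The second concerns other bi-level procedures in the linear model. Examples are the optimal rates for sparse group lasso [5], and the exact recovery and asymptotic normality of two-stage hard thresholding [19]. These procedures make no provision for groups that must stay in the model.

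Such groups arise when, for example, earlier studies have implicated a gene. Li, Mei and Jiang [18] proposed prior group bridge for this situation. It penalizes each prior-informative group by its squared $L_1$ norm, which they call group ridge, and applies group bridge to the other groups. Their Theorem 7 gives group selection consistency and the limiting distribution when the dimension is fixed and all prior-informative groups are relevant. They leave the treatment of wrong information as an open question.

For individual variables, prior lasso [14] and its multi-source extension [22] accommodate unreliable information by giving it less weight. Group ridge instead keeps a wrong group in the fit. The same penalty is known as elitist or exclusive lasso [17, 25]. Its theory includes prediction bounds [6], signed support recovery [9], and error bounds for sub-Gaussian designs and logistic loss [7]. To our knowledge, the effect of the irrelevant groups it retains on the distribution of the other estimates has not been determined.

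We determine this effect. It is governed by $\rho_j=\lambda_1c_jm_j/n$, where $m_j$ is the size of a wrong group and $\lambda_1c_j$ is its penalty weight. Our main result, Theorem 3, shows that the limit law of [18] holds if and only if

$$\sum_{j\text{ wrong}}\frac{\|\Sigma_{R,A_j}\|_F^2}{1+\rho_j}\to0,$$

where $\Sigma_{R,A_j}$ is the block of the Fisher information that links group $j$ to the relevant coefficients. No irrepresentable condition is imposed.

The main difficulty is that the variables selected from a wrong group form a random set that does not stabilize. Distributional results based on support recovery, such as [8], therefore do not apply. Universality results such as [10] treat dimensions proportional to $n$. We construct a Gaussian coupling of the whole estimator by replacing the score block by block, each time only on the nearly active coordinates.

Section 2 reviews the estimator and studies group ridge on pure noise. Section 3 gives the Gaussian approximation, the main theorem, and a modification that removes wrong groups. Section 4 discusses limitations. The proofs are in the Appendix.

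## 2. GROUP RIDGE

### 2.1 Model and existing theory

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, and put $x_i=(1,\mathbf X_i^\top)^\top$, with coordinates indexed by $0,\dots,d$. Given $x_i$, the response has density proportional to $\exp\{Y_i\theta_i-b(\theta_i)\}$, where $\theta_i=x_i^\top\beta^*$. The cumulant function $b$ is fixed and finite on $\mathbb R$, with $b''>0$. Write

$$L(\beta)=\sum_{i=1}^n\{b(x_i^\top\beta)-Y_ix_i^\top\beta\},\qquad \Sigma=\mathbb E\{b''(\theta_1)x_1x_1^\top\}.$$

The groups $A_1,\dots,A_J$ partition $\{1,\dots,d\}$ and have sizes $m_j$. For a vector $a$, let $a_{(j)}$ be its restriction to $A_j$ and $\|a\|$ its Euclidean norm. The Frobenius norm is $\|\cdot\|_F$. We fix $\gamma\in(0,1)$. The other model quantities may depend on $n$ unless stated otherwise.

Let $\mathcal J_1$ index the prior-informative groups and $\mathcal J_2$ the others. For positive $\lambda_1,\lambda_2,c_j$, the prior group bridge estimator minimizes

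$$L(\beta)+\lambda_1\sum_{j\in\mathcal J_1}c_j\|\beta_{(j)}\|_1^2+\lambda_2\sum_{j\in\mathcal J_2}c_j\|\beta_{(j)}\|_1^\gamma.\tag{1}$$

The weights proposed in [18] are $c_j=m_j^{1/2}$ on $\mathcal J_1$ and $c_j=m_j^{1-\gamma}$ on $\mathcal J_2$, up to constants.

Let $\mathcal R=\{j:\beta^*_{(j)}\ne0\}$ index the relevant groups, and put $R=\{0\}\cup\bigcup_{j\in\mathcal R}A_j$. A group in $\mathcal J_1\setminus\mathcal R$ is called *wrong*. When the relevant part of the model is fixed, $\Sigma_{RR}\to\Sigma^*$ and $n^{-1/2}\lambda_l\to\lambda_l^*<\infty$ for $l=1,2$, define

$$V(u)=\tfrac12u^\top\Sigma^*u-u^\top Z^*+\Psi^*(u),\qquad Z^*\sim N(0,\Sigma^*),$$

$$\Psi^*(u)=\sum_{j\in\mathcal R}\omega_j^*\sum_{k\in A_j}\{u_k\operatorname{sign}(\beta_k^*)+|u_k|1(\beta_k^*=0)\}.$$

Here $\operatorname{sign}(0)=0$, and $\omega_j^*$ equals $2\lambda_1^*c_j\|\beta^*_{(j)}\|_1$ on $\mathcal J_1$ and $\gamma\lambda_2^*c_j\|\beta^*_{(j)}\|_1^{\gamma-1}$ on $\mathcal J_2$.

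Theorem 7 of [18] assumes fixed $d$, no wrong groups, $n^{-\gamma/2}\lambda_2\to\infty$, and regularity of the Hessian of $L$. It states that the irrelevant groups are discarded with probability tending to one, and that

$$\sqrt n(\hat\beta_R-\beta_R^*)\xrightarrow{d}\arg\min_uV(u).\tag{2}$$

### 2.2 Group ridge on irrelevant groups

On the $\sqrt n$ scale, the wrong groups lead to the problem

$$w(z)=\arg\min_u\Big\{\tfrac12u^\top Gu-z^\top u+\sum_j\kappa_j\|u_{(j)}\|_1^2\Big\},\tag{3}$$

where $\kappa_j=\lambda_1c_j/n$ and $z$ is noise. Put $\rho_j=\kappa_jm_j$. If $G=I$, the Karush-Kuhn-Tucker (KKT) conditions show that $w_{(j)}$ is obtained by soft thresholding $z_{(j)}$ at the level $\mu_j$ that solves

$$\mu_j=\frac{2\rho_j}{m_j}\sum_{k\in A_j}(|z_k|-\mu_j)_+.\tag{4}$$

A group with large $\rho_j$ thus sets a high threshold for itself. The norm of $w$ may still diverge. The next result identifies, for arbitrary correlations with bounded spectrum, the directions in which $w$ is negligible.

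**Theorem 1.** *Consider a sequence of problems (3), with arbitrary dimensions, partitions and weights $\kappa_j>0$. Suppose that the eigenvalues of $G$ lie in $[1/K,K]$ for a fixed $K$, and let $\zeta\sim N(0,G)$. For any deterministic vectors $a$ of bounded norm,*

$$a^\top w(\zeta)\xrightarrow{P}0\quad\text{if and only if}\quad\sum_j\frac{\|a_{(j)}\|^2}{1+\rho_j}\to0.$$

## 3. PRIOR GROUP BRIDGE

### 3.1 Gaussian approximation

It is convenient to allow both penalties on every group. Consider

$$L(\beta)+\sum_{j=1}^J\big\{\kappa_j\|\sqrt n\beta_{(j)}\|_1^2+\nu_j\|\sqrt n\beta_{(j)}\|_1^\gamma\big\},\tag{5}$$

where $\kappa_j,\nu_j\ge0$ and $\kappa_j+\nu_j>0$. Criterion (1) has $(\kappa_j,\nu_j)=(\lambda_1c_j/n,0)$ on $\mathcal J_1$ and $(\kappa_j,\nu_j)=(0,\lambda_2c_jn^{-\gamma/2})$ on $\mathcal J_2$.

Divide the irrelevant groups into $\mathcal W$, those with $\nu_j=0$, and $\mathcal N$, those with $\nu_j>0$. For (1), $\mathcal W$ is the set of wrong groups. Let $W$ and $N$ be the corresponding sets of coordinates, and put $M=R\cup W$ and $p=|M|$. With $h=\sqrt n\beta^*$, define for $j\in\mathcal R$

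$$H_j=\|h_{(j)}\|_1,\qquad\tau_j=\gamma\nu_jH_j^{\gamma-1},\qquad\omega_j=2\kappa_jH_j+\tau_j.$$

Thus $\omega_j$ is the slope of the penalty at the true value. We measure dimension by

$$s=1+\sum_{j\in\mathcal R}m_j(1+\omega_j^2),\qquad q=s+\sum_{j\in\mathcal W}\min(m_j,\,1+1/\kappa_j).$$

The effective dimension $q$ can be far smaller than $p$. In the following conditions, $K\ge2$ is a fixed constant.

**(C1)** $\|\beta^*\|\le K$, and every unit vector $a$ satisfies $\mathbb E\exp\{(a^\top x_1)^2/K^2\}\le2$ and $\mathbb E(a^\top x_1)^2\ge1/K$.

**(C2)** $\sup_{|t|\le1}\{b''(\theta_1+t)+|b'''(\theta_1+t)|\}\le K$ almost surely.

**(C3)** $q\log^{17}(np)=O(\sqrt n)$.

**(C4)** $s\chi\to0$, where $\chi=\max_{j\in\mathcal R}\nu_jm_jH_j^{\gamma-2}$.

**(C5)** There are numbers $\ell_k\ge\sqrt s$, $k\in N$, such that $\sum_{k\in N}e^{-\ell_k^2}\le K$, $\max_k\ell_k^2=o(\sqrt n)$, and

$$B_n=\min_{j\in\mathcal N,\,k\in A_j}\nu_jm_j^{\gamma-1}\ell_k^{\gamma-2}\to\infty.$$

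Conditions over empty index sets are vacuous. Condition (C2) always holds in linear and logistic regression, and it holds in any of the families considered when $\theta_1$ is uniformly bounded. Condition (C4) places no restriction on the signal in a group that carries only the ridge penalty.

For $u,z\in\mathbb R^M$, define

$$\Psi(u)=\sum_{j\in\mathcal R\cup\mathcal W}\kappa_j\|h_{(j)}+u_{(j)}\|_1^2+\sum_{j\in\mathcal R}\tau_j\|h_{(j)}+u_{(j)}\|_1,$$

$$v(z)=\arg\min_u\big\{\tfrac12u^\top\Sigma_{MM}u-z^\top u+\Psi(u)\big\}.\tag{6}$$

**Theorem 2.** *Assume (C1)–(C5). With probability tending to one, (5) has a global minimizer and every global minimizer satisfies $\hat\beta_N=0$. On an extension of the probability space there is a vector $\tilde Z\sim N(0,\Sigma_{MM})$ such that, uniformly over global minimizers,*

$$\big\|\sqrt n(\hat\beta_M-\beta_M^*)-v(\tilde Z)\big\|\xrightarrow{P}0.$$

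*Moreover, $\|\hat\beta_R-\beta^*_R\|=O_P(\sqrt{s/n})$.*

The approximation holds in the Euclidean norm of the whole vector, although $p$ may exceed $n$. The relevant groups may grow in number and size.

### 3.2 Asymptotic properties

We now return to (1). So that the limit in (2) is defined, suppose that the relevant groups, their weights, their membership of $\mathcal J_1$ or $\mathcal J_2$, and $\beta_R^*$ do not depend on $n$, and that $\Sigma_{RR}\to\Sigma^*$. Suppose also that $c_j\ge m_j^{1-\gamma}/K$ on $\mathcal J_2$. The following theorem is our main result.

**Theorem 3.** *In this setting, assume (C1), (C2),*

$$n^{-1/2}\lambda_1\to\lambda_1^*<\infty,\qquad n^{-1/2}\lambda_2\to\lambda_2^*<\infty,\qquad\frac{n^{-\gamma/2}\lambda_2}{\{\log(ed)\}^{1-\gamma/2}}\to\infty,\tag{7}$$

*and*

$$\Big\{1+\sum_{j\in\mathcal W}\min\Big(m_j,\,1+\frac n{\lambda_1c_j}\Big)\Big\}\log^{17}(np)=O(\sqrt n).\tag{8}$$

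*Then (1) has a global minimizer with probability tending to one, and any such minimizer has the following properties.*

*(a) With probability tending to one, it retains every relevant group and discards every irrelevant group in $\mathcal J_2$.*

*(b) $\sqrt n(\hat\beta_R-\beta^*_R)=O_P(1)$.*

*(c) The limit law (2) holds if and only if*

$$I_n:=\sum_{j\in\mathcal W}\frac{\|\Sigma_{R,A_j}\|_F^2}{1+\lambda_1c_jm_j/n}\to0.\tag{9}$$

*In particular, if $\lambda_1^*=\lambda_2^*=0$, then $\sqrt n(\hat\beta_R-\beta_R^*)\xrightarrow{d}N(0,\Sigma^{*-1})$ if and only if (9) holds.*

When $d$ is fixed and there are no wrong groups, (8) and (9) are automatic and (7) is the tuning condition of [18]. Under (C1) and (C2), their Theorem 7 is therefore a special case. With $\lambda_2\asymp\sqrt n$, condition (7) allows $\log d=o(n^{(1-\gamma)/(2-\gamma)})$.

For the weights of [18], condition (9) becomes a threshold on the group size.

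**Corollary 4.** *In Theorem 3, let $c_j=m_j^{1/2}$ on $\mathcal J_1$ and $\lambda_1^*>0$. Then (8) holds whenever $|\mathcal W|\log^{17}(np)=O(n^{1/6})$. The limit law (2) holds if and only if, for every fixed $t>0$,*

$$\sum_{j\in\mathcal W:\ m_j\le tn^{1/3}}\|\Sigma_{R,A_j}\|_F^2\to0.$$

A single wrong variable can thus alter the limit, whereas a wrong group of $n^{10}$ variables does not.

The next example shows that the order $\sqrt n$ in (8) cannot be improved in general, apart from the logarithmic factor.

**Proposition 5.** *Consider logistic regression with $d=\lfloor\sqrt n\rfloor$ independent covariates uniform on $\{-1,1\}$ and $\beta^*=(1,0,\dots,0)^\top$. Let every covariate form a prior-informative group, with $c_j=\lambda_1=1$. Then $I_n=0$ and the expression in braces in (8) equals $1+d$, but (2) fails:*

$$\sqrt n(\hat\beta_0-1)\xrightarrow{d}N\Big(-\frac{b'''(1)}{2b''(1)^2},\ \frac1{b''(1)}\Big),\qquad b'''(1)\neq0.$$

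### 3.3 Removing wrong groups

Group ridge sets a group to zero only if its entire score vanishes, so part (a) of Theorem 3 cannot cover the wrong groups. To remove them, add

$$\lambda_0\sum_{j\in\mathcal J_1}m_j^{1-\gamma}\|\beta_{(j)}\|_1^\gamma\tag{10}$$

to (1). Giving favored predictors a lighter penalty is a familiar device [2]. Here $\lambda_0$ only has to account for the $d_1=\sum_{j\in\mathcal J_1}m_j$ prior-informative variables.

**Corollary 6.** *Assume the conditions of Theorem 3 other than (8), with $\lambda_1^*=\lambda_2^*=0$. Allow the coefficients of the relevant prior-informative groups to depend on $n$. Put $\nu_0=n^{-\gamma/2}\lambda_0$, and suppose that*

$$\frac{\nu_0}{\{\log(ed_1)\}^{1-\gamma/2}}\to\infty,\qquad\nu_0\big(\sqrt n\|\beta^*_{(j)}\|_1\big)^{\gamma-1}\to0\quad(j\in\mathcal J_1\cap\mathcal R).$$

*Then any global minimizer of the sum of (1) and (10) selects exactly the relevant groups with probability tending to one, and $\sqrt n(\hat\beta_R-\beta_R^*)\xrightarrow{d}N(0,\Sigma^{*-1})$.*

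Neither (8) nor (9) is needed here. If $d_1$ is bounded, then for any prior-informative signals of larger order than $n^{-1/2}$ the conditions hold with a sufficiently slowly diverging $\nu_0$. No factor of $\log d$ enters this signal requirement. Theorem 3 and Corollary 6 together answer the question about wrong information raised in [18].

## 4. DISCUSSION

We have characterized when wrong prior information changes the limit law of prior group bridge. The answer depends on the correlation of each wrong group with the relevant predictors and on $\rho_j$, which measures how strongly its members compete with one another.

As in [13, 18], the results concern global minimizers, and we do not claim that coordinate descent finds one. Conditions (C1) and (C2) replace the Hessian assumptions of [18] and require sub-Gaussian covariates with a bounded spectrum. The necessary and sufficient condition is for a fixed relevant set, while a growing relevant set is covered by the approximation in Theorem 2. We have not optimized the power of the logarithm in (C3), and data-driven tuning is not analyzed.

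## APPENDIX

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change between occurrences. "With high probability" means with probability tending to one. We use the Gaussian concentration and Poincaré inequalities, Bernstein's inequality, symmetrization, contraction and the bounded differences inequality in their standard forms [4].

**Lemma 7.** *Let $G$ be symmetric with eigenvalues in $[c,C]$, and let $\Phi$ be finite and convex. Let $v(z)$ minimize $f_z(u)=\frac12u^\top Gu-z^\top u+\Phi(u)$, and put $r(z)=z-Gv(z)\in\partial\Phi(v(z))$.*

*(i) $\|u-v(z)\|\le C\|g\|$ for every $g\in\partial f_z(u)$. The maps $v$ and $r$ are $C$-Lipschitz, and they are odd if $\Phi$ is even.*

*(ii) Let $z$ be Gaussian with covariance at most $C\sigma^2I$, and let $\|a\|=1$. Then $a^\top v(z)$ and $a^\top r(z)$ are sub-Gaussian with scale $C\sigma$ about their means. The means vanish if $z$ is centered and $\Phi$ is even.*

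*(iii) Suppose $u_{(j)}$ enters $\Phi$ only through an additive term $\kappa_j\|u_{(j)}\|_1^2$, and put $\mu_j=2\kappa_j\|v_{(j)}\|_1$. The KKT conditions for this group are $|r_k|\le\mu_j$ for $k\in A_j$, with $r_k=\mu_j\operatorname{sign}(v_k)$ when $v_k\neq0$. In particular, $\mu_j=\|r_{(j)}\|_\infty$.*

*Proof.* Part (i) follows from strong monotonicity of $\partial f_z$ and uniqueness of the minimizer. Part (ii) is then Gaussian concentration. Part (iii) is the chain rule for subdifferentials. □

### Proof of Theorem 1

We differentiate the solution and apply Gaussian integration by parts and the Poincaré inequality. See [1] for related arguments for the lasso. Write $w=w(\zeta)$, $r=\zeta-Gw$ and $\pi(t)=P\{|N(0,1/K)|>t\}$. By Lemma 7, $w_k$, $r_k$ and $a^\top w$ are centered and uniformly sub-Gaussian. Thus $a^\top w\to0$ in probability if and only if $\mathbb E(a^\top w)^2\to0$. Since $\|a\|$ is bounded, the condition in the theorem is equivalent to

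$$\sum_{j:\rho_j\le t}\|a_{(j)}\|^2\to0\quad\text{for every fixed }t.\tag{A.1}$$

*Step 1: the Jacobian.* On the set of $z$ where $w(z)$ has sign vector $\sigma$ and support $F$, the KKT conditions give

$$w_F=\Big(G+2\sum_j\kappa_j\sigma_{(j)}\sigma_{(j)}^\top\Big)_{FF}^{-1}z_F,$$

where $\sigma_{(j)}$ is padded with zeros and the inverse is that of the submatrix. Since $w$ is Lipschitz, its Jacobian $\Omega$ equals this inverse, padded with zeros, almost everywhere on the set.

Let $\Omega^0$ be the same matrix with $G$ replaced by $I$. Then $\Omega^0/K\preceq\Omega\preceq K\Omega^0$, and $\Omega^0$ is block diagonal. A block with $f$ active coordinates has eigenvalues in $[(1+2\rho_j)^{-1},1]$ and diagonal entries $1-2\kappa_j/(1+2\kappa_jf)$. These entries are at least $1/2$ if $f\ge2$, and the block is diagonal if $f=1$. Hence

$$c\sum_j\sum_{k\in A_j}\frac{a_k^21(w_k\ne0)}{1+\rho_j}\le a^\top\Omega a\le C\sum_ka_k^2\Omega_{kk}.$$

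Integration by parts gives $\mathbb E\Omega=\mathbb E\{w(G^{-1}\zeta)^\top\}$. The Poincaré inequality gives $\mathbb E(a^\top w)^2\le\mathbb E\,a^\top\Omega G\Omega a\le C\,\mathbb E\,a^\top\Omega a$. By the Cauchy-Schwarz inequality, therefore,

$$\mathbb E(a^\top w)^2\le C\sum_ka_k^2(\mathbb Ew_k^2)^{1/2},\tag{A.2}$$

$$\sum_j\sum_{k\in A_j}\frac{a_k^2P(w_k\neq0)}{1+\rho_j}\le C\|a\|\{\mathbb E(a^\top w)^2\}^{1/2}.\tag{A.3}$$

*Step 2: necessity.* For $k\in A_j$, let $w^k$ solve (3) subject to $u_k=0$. It depends only on $\zeta_{-k}$. Lemma 7, applied to the reduced problem, gives $\mathbb E(2\kappa_j\|w^k_{(j)}\|_1)\le C\rho_j$. Thus $2\kappa_j\|w^k_{(j)}\|_1\le2C\rho_j$ with probability at least $1/2$.

If $w_k=0$, then $w=w^k$ and $|\zeta_k-(Gw^k)_k|\le2\kappa_j\|w^k_{(j)}\|_1$. Given $\zeta_{-k}$, the variable $\zeta_k$ is normal with variance at least $1/K$. It follows that $P(w_k\ne0)\ge\pi(2C\rho_j)/2$. By (A.3), $\mathbb E(a^\top w)^2\to0$ implies (A.1).

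*Step 3: sufficiency.* By (A.2), it suffices to show that $\mathbb Ew_k^2\to0$ for $k\in A_j$ as $\rho_j\to\infty$, uniformly in all other quantities. Lemma 7(iii) gives $2\kappa_j|w_k|\le|r_k|$. If $\kappa_j\ge\sqrt{\rho_j}$, then $\mathbb Ew_k^2\le C/\rho_j$. We may therefore assume $m_j\ge\sqrt{\rho_j}$.

Let $w^0$ solve (3) subject to $u_{(j)}=0$. Outside $A_j$, the vector $w$ solves the same reduced problem with its input shifted by $-G_{A_j^c,A_j}w_{(j)}$. Hence $\|w-w^0\|\le C\|w_{(j)}\|$. Fix $t\ge1$, and let $\Xi$ count the coordinates of

$$(\zeta-Gw^0)_{(j)}=r_{(j)}+\{G(w-w^0)\}_{(j)}$$

that exceed $t+1$ in absolute value. On $\{\mu_j\le t\}$, the right-hand side shows that $\Xi\le C\|w_{(j)}\|^2$.

Given $\zeta_{A_j^c}$, the left-hand side is Gaussian with covariance at least $I/K$. Splitting off an independent $N(0,I/K)$ component shows that $\Xi$ stochastically dominates a binomial variable with parameters $m_j$ and $\pi(t+1)$. Also, by the Cauchy-Schwarz inequality,

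$$\mathbb E\{\|w_{(j)}\|^21(\mu_j\le t)\}\le\Big(\frac t{2\kappa_j}\Big)^{1/2}\Big(\sum_{k\in A_j}\mathbb E|w_k|^3\Big)^{1/2}\le Cm_j\sqrt{t/\rho_j}.$$

Split according to whether $\Xi<m_j\pi(t+1)/2$. The Chebyshev and Markov inequalities give

$$P(\mu_j\le t)\le\frac4{m_j\pi(t+1)}+\frac{C\sqrt t}{\pi(t+1)\sqrt{\rho_j}}.$$

Finally, $P(w_k\ne0)\le P(\mu_j\le t)+P(|r_k|>t)$ and $\mathbb Ew_k^2\le CP(w_k\ne0)^{1/2}$. Let $\rho_j\to\infty$ and then $t\to\infty$. □

### Proof of Theorem 2

We first fix notation and prove four lemmas. Put

$$\Lambda=\log(np),\quad\eta=\Lambda^{-1/2},\quad S=q\Lambda^2,\quad\varepsilon_i=Y_i-b'(\theta_i),\quad Z=n^{-1/2}\sum_i\varepsilon_ix_i.$$

By (C2),

$$\log\mathbb E(e^{t\varepsilon_i}\mid x_i)=b(\theta_i+t)-b(\theta_i)-tb'(\theta_i)\le Kt^2/2\qquad(|t|\le1).\tag{A.4}$$

By (C1) and the Paley-Zygmund inequality, there is a constant $K_1\ge1$ such that

$$P(|\theta_1|\le K_1,\ |a^\top x_1|\ge2/K_1)\ge3/K_1\qquad(\|a\|=1).\tag{A.5}$$

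Consequently, $\Sigma$ has eigenvalues in $[c,C]$. The vector $\varepsilon_1x_1$ is centered, has covariance $\Sigma$, and has bounded fourth moments in all unit directions.

Let $\mathcal W'=\{j\in\mathcal W:m_j>1+1/\kappa_j\}$, and let $W'$ be the union of these groups. Then

$$|M\setminus W'|\le q,\qquad\sum_{j\in\mathcal W'}(1+1/\kappa_j)\le q.$$

From now on $v(z)$ is given by (6), and $r(z)=z-\Sigma_{MM}v(z)$. Vectors are padded with zeros when needed. For $k\in A_j$ with $j\in\mathcal W'$, define the slack

$$\Delta_k(z)=2\kappa_j\|v_{(j)}(z)\|_1-|r_k(z)|=\|r_{(j)}(z)\|_\infty-|r_k(z)|,$$

and put $\Delta_k=0$ on $M\setminus W'$. For $\alpha\ge0$, the *nearly active set* $T_\alpha(z)=\{k\in M:\Delta_k(z)\le\alpha\}$ contains the support of $v(z)$. Moreover,

$$\max_k|\Delta_k(z)-\Delta_k(z')|\le2\|r(z)-r(z')\|_\infty\le C\|z-z'\|.\tag{A.6}$$

For $k\in A_j$ with $j\in\mathcal W'$, let $v^k$ solve (6) subject to $u_k=0$. It depends only on $z_{-k}$. Put

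$$y_k=|z_k-(\Sigma v^k)_k|-2\kappa_j\|v^k_{(j)}\|_1.$$

**Lemma 8.** *(i) If $y_k\le0$, then $v(z)=v^k$ and $\Delta_k=-y_k$. If $y_k>0$, then $\Delta_k=0$ and $y_k\le C(1+\kappa_j)|v_k(z)|$.*

*(ii) Let $z$ be the sum of an $N(0,\sigma^2\Sigma_{MM})$ vector and an independent vector. Let $0<t\le K'\sigma\eta$ for a constant $K'$. For every interval $I$ and every event $\mathcal E$ determined by $z_{-k}$,*

$$P(y_k\in I,\ \mathcal E)\le CP(y_k\in I+t,\ \mathcal E)+2/(np).\tag{A.7}$$

*If also $t\le\alpha$, then*

$$\mathbb E\big[|T_{\alpha+t}(z)|\,1\{|T_\alpha(z)|\le S\}\big]\le CS.\tag{A.8}$$

*Proof.* (i) The vector $v^k$ satisfies the KKT conditions exactly when $y_k\le0$. Suppose $y_k>0$, and let $f_z$ be the objective in (6). Minimizing along coordinate $k$ from $v^k$ gives

$$f_z(v(z))\le f_z(v^k)-y_k^2/(2\Sigma_{kk}+4\kappa_j).$$

On the other hand, $v^k$ becomes the minimizer when $z_k$ is moved a distance $y_k$ toward $(\Sigma v^k)_k$. Hence $f_z(v(z))\ge f_z(v^k)-y_k|v_k(z)|$. The two inequalities prove (i).

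(ii) Given $z_{-k}$ and the independent summand, $z_k$ is normal with standard deviation at least $c\sigma$. Except with probability $2e^{-\Lambda}$, it lies within $\sqrt{2\Lambda}$ standard deviations of its mean. In that range, a shift by $\pm t$ changes its density by a bounded factor. The map that moves $z_k$ a distance $t$ away from $(\Sigma v^k)_k$ is injective, preserves Lebesgue measure, and increases $y_k$ by $t$. This proves (A.7).

On $\{y_k\le0\}$ we have $v(z)=v^k$, so $|T_\alpha\setminus\{k\}|$ equals a function $n_k$ of $z_{-k}$. Apply (A.7) with $I=[-\alpha-t,-\alpha)$ and $\mathcal E=\{n_k\le S\}$. Since $I+t\subset[-\alpha,0)$,

$$P(k\in T_{\alpha+t}\setminus T_\alpha,\ |T_\alpha|\le S)\le CP(k\in T_\alpha,\ |T_\alpha|\le S+1)+2/(np).$$

Summing over $k\in W'$ gives (A.8). □

**Lemma 9.** *For $\tilde Z\sim N(0,\Sigma_{MM})$ and $v=v(\tilde Z)$,*

$$\mathbb E\|v_R\|^2+\|\mathbb Ev\|^2\le Cs,\qquad\mathbb E\|v\|^2+\mathbb E|T_\eta(\tilde Z)|\le Cq\Lambda.$$

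*Proof.* Let $g^0\in\partial\Psi(0)$ have entries $\omega_j\operatorname{sign}(h_k)$ on the relevant groups and zero elsewhere. Then $\|g^0\|^2\le s$. Let $w$ solve (3) with $G=\Sigma_{WW}$ and $z=\tilde Z_W$. At the point $(0,w)$, the objective in (6) has the subgradient $(\Sigma_{RW}w-\tilde Z_R+g^0_R,\,0)$. By Lemma 7(ii), $\mathbb Ew=0$ and each entry of $\Sigma_{RW}w$ has bounded second moment. Lemma 7(i) gives $\mathbb E\|v-(0,w)\|^2\le Cs$, which proves the first bound.

Monotonicity of the subdifferential on $R$, together with Lemma 7(iii), gives

$$v^\top\Sigma v+2\sum_{j\in\mathcal W}\kappa_j\|v_{(j)}\|_1^2\le v^\top(\tilde Z-g^0).$$

For $j\in\mathcal W'$, use $v_{(j)}^\top\tilde Z_{(j)}\le\kappa_j\|v_{(j)}\|_1^2+\|\tilde Z\|_\infty^2/\kappa_j$. On $M\setminus W'$, use the Cauchy-Schwarz inequality. Since $\mathbb E\|\tilde Z\|_\infty^2\le C\Lambda$, we obtain

$$\mathbb E\Big\{\|v\|^2+\sum_{j\in\mathcal W'}\kappa_j\|v_{(j)}\|_1^2\Big\}\le Cq\Lambda.$$

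As $\sum_{\mathcal W'}1/\kappa_j\le q$, this implies $\mathbb E\|v_{W'}\|_1\le Cq\sqrt\Lambda$. In addition,

$$\mathbb E\sum_{j\in\mathcal W'}2\kappa_j\|v_{(j)}\|_1=\mathbb E\sum_{j\in\mathcal W'}\|r_{(j)}\|_\infty\le q\,\mathbb E\|\tilde Z\|_\infty+\sqrt q\,\mathbb E\|\Sigma v\|\le Cq\sqrt\Lambda.$$

By Lemma 8(i), the expected number of $k\in W'$ with $y_k\ge\eta$ is at most $Cq\sqrt\Lambda/\eta=Cq\Lambda$. Apply (A.7) with $\sigma=1$, $I=[-\eta,\eta)$ and $t=2\eta$. It gives the same bound for the expected number with $y_k\ge-\eta$, and hence for $\mathbb E|T_\eta|$. □

The next lemma combines Lindeberg's replacement scheme with the following result of Bonis [3, Theorem 1]. If $\xi_1,\dots,\xi_{n'}$ are independent, identically distributed, centered vectors in $\mathbb R^f$ with identity covariance and finite fourth moments, then the quadratic Wasserstein distance between $n'^{-1/2}\sum_i\xi_i$ and $N(0,I)$ is at most

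$$14\,f^{1/4}\big\|\mathbb E(\xi_1\xi_1^\top\|\xi_1\|^2)\big\|_F^{1/2}/\sqrt{n'}.$$

When the fourth moments in all unit directions are bounded, the matrix in this expression has operator norm at most $Cf$. The distance is then at most $Cf/\sqrt{n'}$.

**Lemma 10.** *There is a coupling of the data with $\tilde Z\sim N(0,\Sigma_{MM})$ such that, with high probability,*

$$\|v(Z_M)-v(\tilde Z)\|\le C/\Lambda,\qquad|T_{\eta/4}(Z_M)|\le S.$$

*Proof.* Divide the observations into $O(\Lambda^5)$ ordinary blocks of size at most $n\Lambda^{-5}$ and a last block of size $\lceil n\Lambda^{-3}\rceil$. Write a Gaussian vector with covariance $\Sigma_{MM}$ as a sum of independent Gaussian block contributions. We replace these, in order, by the true contributions to $Z_M$. By Lemma 9, the initial vector has $|T_\eta|\le S$ with probability $1-O(1/\Lambda)$.

*Construction of one step.* Let $z^0$ be the sum of the other blocks in their current form. We couple $z=z^0+g$ with $z'=z^0+\xi$, where $g$ and $\xi$ are the Gaussian and true contributions of the current block. Put $\sigma^2=\Lambda^{-5}$ for an ordinary block and $\sigma^2=2\Lambda^{-3}$ for the last. Put $t=C_1\sigma\sqrt\Lambda$, with $C_1$ a large constant. Take a level $\alpha\in[\eta/2,\eta]$ for an ordinary block and $\alpha=\eta/3$ for the last.

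Draw a vector $g'$ with the law of $g$, independently of $z^0$, and set

$$T=T_{\alpha+2t}(z^0+g').$$

Given $(z^0,g')$, choose an optimal coupling of $\xi_T$ and $g_T$, and complete each vector using its own conditional law. Each of $\xi$ and $g$ then has the required law and is independent of $(z^0,g')$. Bonis's bound, after whitening and rescaling, gives

$$\mathbb E\{\|(\xi-g)_T\|^2\mid z^0,g'\}\le C|T|^2/n.\tag{A.9}$$

With probability $1-O(1/n)$,

$$\|\xi-g\|_\infty\le t,\qquad\max_k|\Delta_k(z^0+g)-\Delta_k(z^0+g')|\le t.\tag{A.10}$$

The second bound follows from (A.6), Lemma 7(ii) given $z^0$, and a union bound. For the first, a Gaussian tail bound handles $g$. To handle $\xi$, note that with probability $1-O(1/n)$ all $k\in M$ satisfy $\max_i|x_{ik}|\le C\sqrt\Lambda$ and $\sum_{i\in\text{block}}x_{ik}^2\le Cn\sigma^2$. Given such a design, (A.4) and (C3) show that $\mathbb E\exp(\pm\sqrt\Lambda\,\xi_k/\sigma)\le e^{C\Lambda}$. Chernoff's bound gives $\|\xi\|_\infty\le t/2$ with probability $1-O(1/n)$.

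*Size of $T$.* On (A.10), $T_{\alpha+t}(z)\subset T\subset T_{\alpha+3t}(z)$. For an ordinary block, call $z$ *good* if $|T_\alpha(z)|\le S$. The last block is still Gaussian at this stage, and $3t=3C_1\Lambda^{-3/2}\eta\le\alpha$. Thus (A.8) applies with $3t$ in place of $t$, and

$$P\{z\text{ is good},\ |T_{\alpha+3t}(z)|>S\Lambda^6\}\le C\Lambda^{-6}.$$

For the last block, call $z$ good if $|T_{\eta/2}(z)|\le S$. The same bound is then trivial, since $\alpha+3t\le\eta/2$. In both cases, (A.9) and (C3) give

$$P\{|T|\le S\Lambda^6,\ \|(\xi-g)_T\|>\Lambda^{-6}\}\le Cq^2\Lambda^{28}/n\le C\Lambda^{-6}.$$

Outside an event of probability $O(\Lambda^{-6})$, goodness of $z$ therefore implies both (A.10) and $\|(\xi-g)_T\|\le\Lambda^{-6}$.

*Effect of the step.* Suppose these bounds hold. Let $z''$ agree with $z'$ on $T$ and with $z$ elsewhere. In passing from $z$ to $z''$, the solution and all slacks change by at most $C\Lambda^{-6}$. Each $k\notin T$ thus has $\Delta_k(z'')>\alpha+t-C\Lambda^{-6}>t$.

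Passing from $z''$ to $z'$ changes only these coordinates, each by at most $t$. The vector $v(z'')$ still satisfies the KKT conditions, so $v(z')=v(z'')$. The slacks on $T$ do not change, and those outside $T$ remain above $\alpha-C\Lambda^{-6}$. Consequently,

$$\|v(z')-v(z)\|\le C\Lambda^{-6},\qquad T_{\alpha-C\Lambda^{-6}}(z')\subset T_\alpha(z).$$

*Iteration.* Start at level $\alpha=\eta$ and lower it by $C\Lambda^{-6}$ after each ordinary step. The total decrease is $O(1/\Lambda)=o(\eta)$, so the level stays above $\eta/2$ and goodness is passed on. The last step yields $|T_{\eta/4}|\le S$. Glue the successive couplings along their common marginals, and attach them to the data through the conditional law given $Z_M$. The total failure probability and the total change in the solution are both $O(1/\Lambda)$. □

We next control the loss. Define

$$D(u)=L(\beta^*+u/\sqrt n)-L(\beta^*)+Z^\top u,\qquad D_v(\delta)=D(v+\delta)-D(v)-\nabla D(v)^\top\delta.$$

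Extend the weights in (C5) by $\ell_k=\sqrt\Lambda$ on $M$. Put $|a|_\ell=\sum_k\ell_k|a_k|$ and $\phi(t)=\min(t^2,\sqrt n\,t)$. Since $\ell_k\ge1$ and $\sum_ke^{-\ell_k^2}\le K+1$, a union bound gives

$$\mathbb E\max_k|U_k|/\ell_k\le C\tag{A.11}$$

for any centered, uniformly sub-Gaussian variables $U_k$.

Let $\mathcal A_1$ be the set of unit vectors supported on at most $S+1$ coordinates of $M$. Define $\mathcal A_2$ in the same way, but allow one of these coordinates to lie in $N$. Put $q_1=q\Lambda^3$ and $q_2=q_1+\log(1+|N|)$. Both are $o(\sqrt n)$, by (C3) and (C5). Finally, let $\hat\Sigma=n^{-1}\sum_ib''(\theta_i)x_ix_i^\top$.

**Lemma 11.** *With high probability, for $l=1,2$ and all $a\in\mathcal A_l$,*

$$\max_i|x_i^\top a|\le C\sqrt{q_l},\qquad\frac1n\sum_i|x_i^\top a|^3\le C,\qquad|a^\top(\hat\Sigma-\Sigma)a|\le C\sqrt{q_l/n},\tag{A.12}$$

*and, for all $\delta$ and all $v$ with $\max_i|x_i^\top v|\le\sqrt n$,*

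$$D_v(\delta)\ge c\,\phi(\|\delta\|)-C\phi(|\delta|_\ell/\sqrt n).\tag{A.13}$$

*Also, $\max_{k\in N}|Z_k|/\ell_k=O_P(1)$.*

*Proof.* The coordinate spheres that form $\mathcal A_l$ have $1/4$-nets of total size at most $e^{Cq_l}$. Bernstein's inequality on these nets gives the third bound in (A.12). For a fixed unit vector $a$ and a set $F$ of observations, (C1) gives

$$P\Big\{\sum_{i\in F}(x_i^\top a)^2>K^2(|F|+t)\Big\}\le e^{-t}.$$

A union bound over the nets and over $F$ shows that, with high probability, the sum is at most $C\{q_l+|F|\log(en/|F|)\}$ for all $a\in\mathcal A_l$ and all nonempty $F$. The $i$th largest of the squared projections is then at most $C\{q_l/i+\log(en/i)\}$. This proves the first two bounds, since $q_l^{3/2}=o(n)$.

Given a design that satisfies (A.12), inequality (A.4) yields $\mathbb E\exp(\pm\ell_kZ_k)\le\exp(C\ell_k^2)$ for $k\in N$, because $\ell_k\sqrt{q_2}=o(\sqrt n)$. Chernoff's bound and (C5) prove the last assertion.

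Inequality (A.13) is a form of restricted strong convexity [21], and we use the small-ball method [20]. Let $f(t)=\min\{1,(K_1|t|-1)_+\}$, and consider

$$\frac1n\sum_i1(|\theta_i|\le K_1)f(x_i^\top a),\qquad\|a\|=1,\quad|a|_\ell\le\sqrt n/K_2.$$

Its mean is at least $3/K_1$, by (A.5). By symmetrization, contraction and (A.11), the expected supremum of its deviation from the mean is at most $C/K_2$. Choose $K_2$ so that this is at most $1/K_1$. By bounded differences, with high probability every such $a$ has at least $n/K_1$ observations with $|\theta_i|\le K_1$ and $|x_i^\top a|\ge1/K_1$.

For $|\theta|\le K_1+1$ and all $t$, we have $b(\theta+t)-b(\theta)-tb'(\theta)\ge c\min(t^2,|t|)$. Hence $D_v(\delta)\ge c\phi(\|\delta\|)$ whenever $|\delta|_\ell\le\sqrt n\|\delta\|/K_2$. For all other $\delta$, the right-hand side of (A.13) is nonpositive if $C$ is large, while $D_v\ge0$. □

We now prove Theorem 2 in three steps.

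*Step 1: the score at the approximating point.* Put $v=v(Z_M)$, $r=r(Z_M)$ and $T=T_{\eta/4}(Z_M)$. By Lemmas 9 and 10, $\|v_R\|^2=O_P(s)$, and with high probability $|T|\le S$ and $\|v\|^2\le S$. Since $v$ is supported on $T$, (A.12) gives $\max_i|x_i^\top v|\le Cq_1=o(\sqrt n)$.

Let $e=\nabla D(v)-\Sigma v$. For a unit vector $a$ supported on $T\cup\{k\}$, Taylor's formula, Hölder's inequality and (A.12) give

$$|a^\top e|\le|a^\top(\hat\Sigma-\Sigma)v|+Kn^{-3/2}\sum_i|x_i^\top a|(x_i^\top v)^2\le Cq_l/\sqrt n,$$

where $l=1$ if $k\in M$ and $l=2$ if $k\in N$. By (C3), therefore,

$$\{Z-\nabla D(v)\}_M=r-e_M,\qquad\|e_T\|+\|e_M\|_\infty=o_P(\eta).\tag{A.14}$$

For $k\in N$, the variable $\Sigma_{kM}v(\tilde Z)$ is uniformly sub-Gaussian about its mean, by Lemma 7. That mean is at most $C\sqrt s\le C\ell_k$ in absolute value, by Lemma 9. Combining (A.11), Lemmas 10 and 11, and the bound on $e_k$, we obtain

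$$\max_{k\in N}|Z_k-\partial_kD(v)|/\ell_k=O_P(1).\tag{A.15}$$

*Step 2: localization of global minimizers.* Let $\mathcal P(u)$ be the penalty in (5) at $\beta=\beta^*+u/\sqrt n$, and put $Q(u)=D(u)-Z^\top u+\mathcal P(u)$. The set

$$\mathcal U=\{u:Q(u)\le\min(Q(0),Q(v))\}$$

is closed and nonempty, and contains all global minimizers. All bounds in this step are uniform over $u\in\mathcal U$. Write $\delta=u-v$ and $\Pi=\sum_{j\in\mathcal N}\nu_j\|u_{(j)}\|_1^\gamma$.

We begin with a crude bound on the penalty. Let $\psi_i$ be the convex conjugate of $t\mapsto\log\mathbb E(e^{t\varepsilon_i}\mid x_i)$. Chernoff's bound on each half-line gives $P\{\psi_i(\varepsilon_i)>t\}\le2e^{-t}$. Moreover, $D(u)-Z^\top u\ge-\sum_i\psi_i(\varepsilon_i)$ for every $u$. Since $\mathcal P(0)\le\gamma^{-1}\sum_{\mathcal R}\omega_jH_j\le C\sqrt{sn}$, it follows that $\mathcal P(u)=O_P(n)$. In particular,

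$$\Pi=O_P(n),\qquad\|\delta_{M\setminus T}\|_1\le\|u_{W'}\|_1\le\{q\mathcal P(u)\}^{1/2}=O_P(\sqrt{qn}).\tag{A.16}$$

The inequality $\sum_{k\in A_j}|u_k|^\gamma\le m_j^{1-\gamma}\|u_{(j)}\|_1^\gamma$ and (C5) give $\Pi\ge B_n\sum_{k\in N}\ell_k^{2-\gamma}|\delta_k|^\gamma$. Put $\vartheta=1/(2-\gamma)\in(1/2,1)$. By Hölder's inequality,

$$|\delta_N|_\ell\le(\Pi/B_n)^\vartheta\|\delta\|^{2-2\vartheta}\le o_P(1)\{\Pi+\phi(\|\delta\|)\}.\tag{A.17}$$

The second inequality is Young's inequality when $\|\delta\|\le\sqrt n$. When $\|\delta\|>\sqrt n$, it follows from (A.16) and $n^\vartheta\|\delta\|^{2-2\vartheta}\le\sqrt n\|\delta\|$.

Split $|\delta|_\ell$ over $T$, $M\setminus T$ and $N$. This gives

$$\phi(|\delta|_\ell/\sqrt n)\le9\big\{\phi\big(\sqrt{S\Lambda/n}\,\|\delta\|\big)+\Lambda\|\delta_{M\setminus T}\|_1^2/n+|\delta_N|_\ell\big\}.$$

By (C3), (A.13), (A.16) and (A.17),

$$D_v(\delta)\ge\{c-o_P(1)\}\phi(\|\delta\|)-o_P(\eta)\|\delta_{M\setminus T}\|_1-o_P(1)\Pi.\tag{A.18}$$

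We turn to the penalty. Up to an additive constant, $\mathcal P(u)=\Psi(u_M)-\Gamma(u)+\Pi$, where

$$\Gamma(u)=\sum_{j\in\mathcal R}\nu_jH_j^\gamma\{1+\gamma(t_j-1)-t_j^\gamma\},\qquad t_j=\|h_{(j)}+u_{(j)}\|_1/H_j.$$

For $t\ge0$ we have $0\le1+\gamma(t-1)-t^\gamma\le\min\{(t-1)^2,|t-1|\}$. This follows from Taylor's formula for $t\ge1$ and from the binomial series for $t<1$. Hence $0\le\Gamma(u)\le\min\{\chi\|u_R\|^2,\,C\sqrt s\|u_R\|\}$. Use the first bound and (C4) when $\|\delta\|\le\sqrt n$, and the second bound otherwise. The result is

$$\Gamma(u)\le o_P(1)\{1+\phi(\|\delta\|)\}.\tag{A.19}$$

For $k\in A_j\cap(M\setminus T)$, replace $r_k$ by $2\kappa_j\|v_{(j)}\|_1\operatorname{sign}(\delta_k)$. The resulting vector still belongs to $\partial\Psi(v)$, because $v_k=0$. These coordinates have slack above $\eta/4$, so

$$\Psi(u_M)-\Psi(v)-r^\top\delta_M\ge\tfrac\eta4\|\delta_{M\setminus T}\|_1.\tag{A.20}$$

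Now substitute (A.14), (A.15) and (A.17)–(A.20) into

$$0\ge Q(u)-Q(v)=D_v(\delta)-\{Z-\nabla D(v)\}^\top\delta+\mathcal P(u)-\mathcal P(v).$$

Using $\Gamma(v)\ge0$ and $\|\delta\|\le1+\phi(\|\delta\|)$, we find

$$\{c-o_P(1)\}\phi(\|\delta\|)+\{\tfrac14-o_P(1)\}\eta\|\delta_{M\setminus T}\|_1+\{1-o_P(1)\}\Pi\le o_P(1).$$

Together with (A.17), this proves

$$\sup_{u\in\mathcal U}\big\{\|\delta\|+\eta\|\delta_{M\setminus T}\|_1+|\delta_N|_\ell\big\}=o_P(1).\tag{A.21}$$

Thus $\mathcal U$ is compact with high probability, and a global minimizer exists. The Gaussian approximation and the rate on $R$ follow from (A.21) and Lemmas 9 and 10.

*Step 3: exact zeros.* Sort the entries of $\delta_{M\setminus T}$ by magnitude and cut them into pieces of length $\lfloor S\rfloor$. The norms of the pieces sum to at most $\|\delta\|+\|\delta_{M\setminus T}\|_1/\lfloor S\rfloor^{1/2}$, and $\lfloor S\rfloor^{-1/2}\le\eta$. Apply the second bound in (A.12) to these pieces, to $\delta_T$, and to each coordinate of $\delta_N$. By (A.21), $n^{-1}\sum_i(x_i^\top\delta)^2=o_P(1)$.

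In particular, $\max_i|x_i^\top\delta|=o_P(\sqrt n)$. Condition (C2) and the Cauchy-Schwarz inequality then give $\|\nabla D(u)-\nabla D(v)\|_\infty=o_P(1)$. So (A.15) also holds with $u$ in place of $v$.

Suppose a global minimizer has $u_k\ne0$ for some $k\in A_j$ with $j\in\mathcal N$. With high probability $\|u_N\|_1\le1$, and stationarity in coordinate $k$ gives

$$|Z_k-\partial_kD(u)|\ge\gamma\nu_j\|u_{(j)}\|_1^{\gamma-1}\ge\gamma\nu_j\ge\gamma B_n\ell_k.$$

Since $B_n\to\infty$, the probability that this occurs for any $k\in N$ tends to zero. □

### Proof of Theorem 3

Here $\omega_j\to\omega_j^*$ on $\mathcal R$, so $s=O(1)$, and $\chi=O(\lambda_2/n)$. Thus (C4) holds, and (C3) follows from (8). Condition (7) implies $\log d=o(\sqrt n)$ and gives (C5) with $\ell_k^2=s+\log d$. Theorem 2 proves existence and parts (a) and (b).

For part (c), let $v=v(\tilde Z)$. Let $v^*$ solve (6) at $\tilde Z$ with the relevant part of $\Psi$ replaced by $\Psi^*$. On a relevant group, $r_{(j)}(\tilde Z)$ is a subgradient of $\|\cdot\|_1$ at $h_{(j)}+v_{(j)}$, multiplied by $2\kappa_j\|h_{(j)}+v_{(j)}\|_1+\tau_j$. Since $v_R=O_P(1)$ and $\kappa_j\to0$, this multiplier tends to $\omega_j^*$ in probability. With high probability, $h_k+v_k$ has the sign of $\beta_k^*$ whenever $\beta_k^*\neq0$. Hence $r_R(\tilde Z)$ is within $o_P(1)$ of $\partial\Psi^*(v_R)$, and Lemma 7(i) gives $\|v-v^*\|=o_P(1)$. It suffices to study $v_R^*$.

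Put

$$A=\Sigma_{RR}^{-1}\Sigma_{RW},\qquad G=\Sigma_{WW}-\Sigma_{WR}A,\qquad\zeta=\tilde Z_W-A^\top\tilde Z_R.$$

The matrix $A$ has bounded norm, $G$ has eigenvalues in $[c,C]$, and $\zeta\sim N(0,G)$ is independent of $\tilde Z_R$. With $w$ as in (3), define $U_n(g)=Aw(\zeta+A^\top g)$, which is zero if $W$ is empty. Eliminating the $R$ block shows that the KKT conditions for $v^*$ are equivalent to

$$v_W^*=w(\zeta+A^\top g),\qquad v_R^*=\Sigma_{RR}^{-1}(\tilde Z_R-g)-U_n(g),\qquad g\in\partial\Psi^*(v_R^*).\tag{A.22}$$

For fixed $g$, the laws $N(A^\top g,G)$ and $N(0,G)$ are mutually contiguous, because $g^\top AG^{-1}A^\top g$ is bounded. Applying Theorem 1 to the rows of $\Sigma_{RW}$, we obtain, for each fixed $g$,

$$U_n(g)\xrightarrow{P}0\iff\Sigma_{RW}w(\zeta)\xrightarrow{P}0\iff I_n\to0.\tag{A.23}$$

Suppose $I_n\to0$. All subgradients of $\Psi^*$ lie in a fixed compact subset of $\mathbb R^R$, and the maps $U_n$ are uniformly Lipschitz. A finite net shows that $U_n\to0$ in probability uniformly on this set. By (A.22), $v_R^*$ minimizes

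$$\tfrac12u^\top\Sigma_{RR}u-u^\top\{\tilde Z_R+o_P(1)\}+\Psi^*(u).$$

By Lemma 7(i), the minimizer is continuous in the matrix and the linear term. This proves (2).

Conversely, suppose (2) holds. On the open positive orthant $\mathcal O\subset\mathbb R^R$, the function $\Psi^*$ is linear. Let $g^+$ be its gradient there, and put

$$F_n=\Sigma_{RR}^{-1}(\tilde Z_R-g^+)-U_n(g^+),\qquad F=\Sigma^{*-1}(Z^*-g^+).$$

By (A.22) and uniqueness, $v_R^*\in\mathcal O$ if and only if $F_n\in\mathcal O$, and then the two are equal. The same relation holds between $\arg\min V$ and $F$.

The sequence $U_n(g^+)$ is tight, by Lemma 7. Let $U$ be a subsequential limit in distribution. Along that subsequence $F_n\to F-U$ in distribution, with $U$ independent of $F$. Testing (2) against continuous functions with compact support in $\mathcal O$ shows that the laws of $F-U$ and $F$ agree on $\mathcal O$.

Both laws are convolutions with a nondegenerate Gaussian law, so their densities are real analytic. They therefore agree everywhere. The characteristic function of $F$ has no zeros, and it follows that $U=0$ almost surely. Hence $U_n(g^+)\to0$ in probability, and (A.23) gives $I_n\to0$. □

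### Proof of Corollary 4

We have $\min\{m_j,1+n/(\lambda_1\sqrt{m_j})\}\le Cn^{1/3}$, which gives (8). Also, $\rho_j\asymp(m_j^3/n)^{1/2}$ and $\sum_j\|\Sigma_{R,A_j}\|_F^2\le C|R|$. The stated condition is thus equivalent to (9), as in (A.1). □

### Proof of Proposition 5

Write $b_2=b''(1)$ and $b_3=b'''(1)$. Then $\Sigma=b_2I$, so $I_n=0$. The rescaled criterion is $Q(u)=D(u)-Z^\top u+\|u_W\|^2/n$. Given the responses, $Z_1,\dots,Z_d$ are independent and centered, with variance $n^{-1}\sum_i\varepsilon_i^2$ and bounded fourth moments. Hence $v=Z/b_2$ satisfies $\|v\|^2/\sqrt n\to1/b_2$ in probability, and $\max_i|x_i^\top v|\le C\sqrt n$ with high probability.

The net argument in Lemma 11 gives (A.12) for all unit vectors, with $q_l$ replaced by $\sqrt n$. All unit vectors have $|a|_\ell=o(\sqrt n)$. The small-ball argument, with $K_1+C$ in place of $K_1+1$, therefore gives $D_v(\delta)\ge c\phi(\|\delta\|)$ for all $\delta$. Since $b'''$ is bounded, the Taylor bound in Step 1 of the proof of Theorem 2 gives $\|\nabla Q(v)\|=O_P(1)$. The minimizer thus satisfies $\|\hat u-v\|=O_P(1)$.

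Let $\bar{\mathbf X}=n^{-1}\sum_i\mathbf X_i$. As $b''''$ is bounded, the score equation for the intercept reads

$$Z_0=b_2(\hat u_0+\bar{\mathbf X}^\top\hat u_W)+\frac{b_3}{2n^{3/2}}\sum_i(x_i^\top\hat u)^2+O_P(\|\hat u\|^3/n).$$

The remainder is $O_P(n^{-1/4})$. By (A.12), the quadratic term tends to $b_3/(2b_2)$. Finally, $\|\bar{\mathbf X}\|=O_P(n^{-1/4})$, and given the design, $\bar{\mathbf X}^\top Z_W$ is centered with variance $\bar{\mathbf X}^\top\hat\Sigma_{WW}\bar{\mathbf X}=o_P(1)$. Therefore $\bar{\mathbf X}^\top\hat u_W=o_P(1)$, and $\hat u_0=Z_0/b_2-b_3/(2b_2^2)+o_P(1)$. The central limit theorem for $Z_0$ completes the proof. □

### Proof of Corollary 6

The criterion has the form (5), with $\nu_j=\nu_0m_j^{1-\gamma}$ on $\mathcal J_1$. Hence $\mathcal W$ is empty and $M=R$. On every relevant group, the assumptions give $H_j\to\infty$, $\omega_j\to0$ and $\kappa_j\to0$. Thus $q=s=O(1)$, and (C3) and (C4) hold. Condition (C5) holds with $\ell_k^2=s+\log d_1$ on the prior-informative groups and $\ell_k^2=s+\log d$ on the others.

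By Theorem 2, every irrelevant group is discarded with high probability. Every relevant group is retained, because $\sqrt n(\hat\beta_R-\beta_R^*)=O_P(1)$ and $H_j\to\infty$. In (6) at $\tilde Z$, we have $r_0=0$ and $\|r_{(j)}\|_\infty\le\omega_j+2\kappa_j\|v_{(j)}\|_1=o_P(1)$. Hence $v(\tilde Z)=\Sigma_{RR}^{-1}\tilde Z+o_P(1)$, which gives the normal limit. □
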